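\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exponential Stability of a Nonlinear Cable-Mass PDE System\\ from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unforced motion of a damped cable joining two mass-spring systems, one of which has a cubic hardening spring. Batten, Shoori, Singler, and Weerasinghe proved that the energy $E$ of a sufficiently smooth solution decays exponentially if the damping form is $H$-elliptic, i.e., if the dissipation dominates the kinetic energy. We give a short proof under the same damping hypothesis. One test function, suggested by the spectral shift method for linear systems, produces an exact identity, and the decay follows from the signs of its terms. No cross term has to be estimated and no integral inequality is used. We obtain $E(t)\le 3e^{-\delta t}E(0)$ with an explicit $\delta>0$ that depends on neither the initial data nor the cubic stiffness. We then remove the smoothness assumption: for $H$-elliptic damping, every finite energy mild solution is global and satisfies the same bound.
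\end{abstract}

\section{Introduction}

Wave equations with dynamic boundary conditions describe flexible structures that carry masses at their boundaries, and the exponential stability of such models is a basic requirement in control and model reduction. Batten, Shoori, Singler, and Weerasinghe \cite{BSSW} studied balanced truncation for a cable with an oscillator at each end, one of them nonlinear. Their main theoretical result \cite[Theorem 4.3]{BSSW} states that sufficiently smooth solutions of the unforced model have exponentially decaying energy when the damping form is $H$-elliptic. The objective of this work is to simplify the proof of that result.

The proof in \cite{BSSW} adapts ideas of Fourrier and Lasiecka \cite{FL}. It bounds the time integrals of the kinetic and potential energies with two different multipliers, estimates the terms left at the ends of the time interval, and applies an integral inequality from \cite[Theorem 8.1]{Komornik}. The shortest route known to us for nonlinear problems of this kind is the perturbed energy method of Haraux and Zuazua \cite{HZ}; see \cite[Proposition 2.6]{JL} for viscous damping and \cite[Theorem 2.2]{GS} for Kelvin-Voigt damping. There one adds a small multiple of a cross term to the energy $E$ to obtain a functional $L$, and makes the multiple small enough that three estimates hold at once: $L\ge C_1E$, $L\le C_2E$, and $L'\le -C_3E$.

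In this work, we use a functional $W$ for which such estimates are unnecessary. By its definition, $W$ is $E$ plus nonnegative terms. Testing the equation once shows that $W'+\delta W$ equals a sum of two nonpositive terms. Hence $E(t)\le W(0)e^{-\delta t}$, which is the theorem. The constant $\delta$ is read off from the ellipticity and continuity constants of the damping form.

The ingredients have a history. The closest earlier work is that of Veseli\'c \cite{Veselic}, who treats linear systems with bounded damping by an exponential change of unknown, the \emph{spectral shift}. The quadratic part of $W$ is his shifted energy, up to normalization. Multipliers of the form $z_t+\varepsilon z$ are classical for damped wave equations \cite[Chapter IV]{Temam}. In finite dimensions, exponential changes of unknown are used for nonlinear damped equations in \cite{SRR}, and the pair of squares in $W$ occurs in a Lyapunov function in \cite{ISS}. We claim none of these devices as new. Our contribution is to arrange the shifted energy so that the entire decay argument, with the unbounded damping and the cubic spring included, reduces to checking signs.

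We describe the model in Section \ref{sec:model} and collect the linear facts in Section \ref{sec:linear}. The decay proof is in Section \ref{sec:decay}; the only thing it takes from Section \ref{sec:linear} is the existence of $\delta$. In Section \ref{sec:mild} we use standard semigroup theory to show that, for $H$-elliptic damping, the smoothness assumption can be dropped. This settles the point left open in \cite[Remark 4.4]{BSSW}. No result of \cite{BSSW} is used in the proofs.

\section{The Model}
\label{sec:model}

Let $w(t,x)$, $0<x<l$, be the displacement of the cable, and let $w_0(t)=w(t,0)$ and $w_l(t)=w(t,l)$ be the displacements of the two masses. The unforced model of \cite{BSSW} is
\begin{subequations}\label{eq:model}
\begin{align}
 w_{tt}+\alpha w_t&=\gamma w_{txx}+\beta^2w_{xx},\label{eq:wave}\\
 m_0\ddot w_0+\alpha_0\dot w_0+k_0w_0&=\gamma w_{tx}(t,0)+\beta^2w_x(t,0),\\
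 m_l\ddot w_l+\alpha_l\dot w_l+k_lw_l+k_3w_l^3&=-\gamma w_{tx}(t,l)-\beta^2w_x(t,l).
\end{align}
\end{subequations}
Here $l,\beta,m_0,m_l,k_0,k_l>0$ and $\gamma,\alpha,\alpha_0,\alpha_l\ge0$. We take $k_3\ge0$, so that the linear problem is included.

\subsection{The Energy Function}

We keep the notation of \cite{BSSW}. Set $H=L^2(0,l)\times\mathbb R^2$ and
\[
 V=\{[w,w_0,w_l]\in H^1(0,l)\times\mathbb R^2 : w(0)=w_0,\ w(l)=w_l\}.
\]
For $z=[w,w_0,w_l]$ and $\psi=[p,p_0,p_l]$, the two inner products and the damping form are
\begin{align*}
 (z,\psi)_H&=\int_0^l wp\,dx+m_0w_0p_0+m_lw_lp_l,\\
 (z,\psi)_V&=\int_0^l\beta^2w_xp_x\,dx+k_0w_0p_0+k_lw_lp_l,\\
 \sigma_2(z,\psi)&=\int_0^l(\gamma w_xp_x+\alpha wp)\,dx+\alpha_0w_0p_0+\alpha_lw_lp_l.
\end{align*}
The state $X=[z,z_t]$ belongs to $\mathcal H=V\times H$, and its energy is
\[
 E=\frac12\|z_t\|_H^2+\frac12\|z\|_V^2+\frac{k_3}{4}w_l^4 .
\]

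\subsection{Variational Form}

Multiplying \eqref{eq:wave} by $p$, integrating by parts, and inserting the two oscillator equations gives
\begin{equation}\label{eq:weak}
 (z_{tt},\psi)_H+(z,\psi)_V+\sigma_2(z_t,\psi)+k_3w_l^3p_l=0
 \quad\text{for all }\psi=[p,p_0,p_l]\in V.
\end{equation}
We call $z$ a \emph{smooth solution} on $[0,t^*)$ if $X=[z,z_t]$ is continuous on $[0,t^*)$ and continuously differentiable on $(0,t^*)$ with values in $\mathcal H$, and \eqref{eq:weak} holds for $0<t<t^*$. In particular, $z_t(t)\in V$ for $0<t<t^*$.

\section{The Linear Problem}
\label{sec:linear}

\subsection{Function Spaces}

Define the constants
\[
 m=l+m_0+m_l,\qquad K=\frac1{k_0}+\frac{l}{\beta^2},\qquad
 M=\frac{\gamma}{\beta^2}+(\alpha l+\alpha_0+\alpha_l)K.
\]

\begin{lemma}\label{lem:spaces}
For all $\psi\in V$ we have $\|\psi\|_H^2\le mK\|\psi\|_V^2$ and $\sigma_2(\psi,\psi)\le M\|\psi\|_V^2$. Also, $V$ is a Hilbert space and is dense in $H$.
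\end{lemma}
\begin{proof}
For $\psi=[p,p_0,p_l]\in V$, the Cauchy-Schwarz inequality gives
\[
 \max|p|\le|p_0|+l^{1/2}\|p_x\|_{L^2}\le K^{1/2}\|\psi\|_V,
\]
and both bounds follow. This estimate and the continuity of the traces also show that $\|\psi\|_V$ is equivalent to $\|p\|_{H^1}$, so $V$ is complete. Finally, given $[p,p_0,p_l]\in H$, let $g$ be the affine function with end values $p_0$ and $p_l$, and choose $q_n\in C_c^\infty(0,l)$ converging to $p-g$ in $L^2$. Then $[g+q_n,p_0,p_l]\in V$ converges to $[p,p_0,p_l]$ in $H$.
\end{proof}

\begin{definition}
The form $\sigma_2$ is \emph{$H$-elliptic} if there is $c>0$ such that $\sigma_2(\psi,\psi)\ge c\|\psi\|_H^2$ for all $\psi\in V$.
\end{definition}

In this case $M>0$, and $\delta=\min\{c,M^{-1}\}$ satisfies
\begin{equation}\label{eq:delta}
 \delta\|\psi\|_H^2\le\sigma_2(\psi,\psi)\le\delta^{-1}\|\psi\|_V^2
 \quad\text{for all }\psi\in V.
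\end{equation}

\subsection{Well-Posedness}

This subsection is needed only in Section \ref{sec:mild}. Let $D(\mathcal A)\subset\mathcal H$ consist of the pairs $[\varphi,v]\in V\times V$ for which some $h\in H$ satisfies
\[
 (h,\psi)_H+(\varphi,\psi)_V+\sigma_2(v,\psi)=0\quad\text{for all }\psi\in V.
\]
By density $h$ is unique, and we set $\mathcal A[\varphi,v]=[v,h]$. We use the Lumer-Phillips theorem in the following form \cite[Theorems 1.4.3 and 1.4.6]{Pazy}: a dissipative operator $\mathcal A$ on a Hilbert space for which $I-\mathcal A$ is onto is densely defined and generates a $C_0$-semigroup of contractions.

\begin{lemma}\label{lem:generation}
The domain $D(\mathcal A)$ is dense in $\mathcal H$, and $\mathcal A$ generates a $C_0$-semigroup of contractions $T(t)$.
\end{lemma}
\begin{proof}
For $X=[\varphi,v]\in D(\mathcal A)$, taking $\psi=v$ gives $(\mathcal AX,X)_{\mathcal H}=-\sigma_2(v,v)\le0$. Given $[a,b]\in\mathcal H$, Lemma \ref{lem:spaces} and the Riesz representation theorem provide $v\in V$ with
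\[
 (v,\psi)_H+(v,\psi)_V+\sigma_2(v,\psi)=(b,\psi)_H-(a,\psi)_V\quad\text{for all }\psi\in V.
\]
Then $X=[a+v,v]$ lies in $D(\mathcal A)$, with $h=v-b$, and $(I-\mathcal A)X=[a,b]$.
\end{proof}

\section{The Nonlinear Problem}

\subsection{Exponential Stability}
\label{sec:decay}

\begin{theorem}\label{thm:main}
Let $\sigma_2$ be $H$-elliptic, and let $\delta>0$ satisfy \eqref{eq:delta}. Then every smooth solution on $[0,t^*)$ satisfies
\begin{equation}\label{eq:decay}
 E(t)\le3e^{-\delta t}E(0),\qquad 0\le t<t^*.
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
 W=E+\frac12\|z_t+\delta z\|_H^2+\frac12\big(\|z\|_V^2-\delta\sigma_2(z,z)\big)+\frac{k_3}{4}w_l^4 .
\]
The right inequality in \eqref{eq:delta} says that $W\ge E$. Take $\psi=2z_t+\delta z$ in \eqref{eq:weak}, and write $D=\frac{d}{dt}+\delta$. By the product rule, the four terms of \eqref{eq:weak} are
\begin{align*}
 (z_{tt},\psi)_H&=D\Big[\frac12\|z_t\|_H^2+\frac12\|z_t+\delta z\|_H^2\Big]-\frac\delta2\|\psi\|_H^2,\\
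 (z,\psi)_V&=D\Big[\|z\|_V^2\Big],\\
 \sigma_2(z_t,\psi)&=D\Big[-\frac\delta2\sigma_2(z,z)\Big]+\frac12\sigma_2(\psi,\psi),\\
 k_3w_l^3(2\dot w_l+\delta w_l)&=D\Big[\frac{k_3}{2}w_l^4\Big]+\frac{\delta k_3}{2}w_l^4 .
\end{align*}
(For the first line, expand $\|\psi\|_H^2$ using $\psi=z_t+(z_t+\delta z)$. For the third, substitute $z_t=\frac12\psi-\frac\delta2z$.) The left sides add up to zero and the brackets add up to $W$, so
\begin{equation}\label{eq:identity}
 W'+\delta W=-\frac12\big(\sigma_2(\psi,\psi)-\delta\|\psi\|_H^2\big)-\frac{\delta k_3}{2}w_l^4 .
\end{equation}
The left inequality in \eqref{eq:delta} says that this is nonpositive. Thus $e^{\delta t}W$ is non-increasing, and $E(t)\le W(t)\le e^{-\delta t}W(0)$. This proves the exponential decay.

To obtain the constant $3$, note that \eqref{eq:delta} gives $\delta^2\|z\|_H^2\le\delta\sigma_2(z,z)\le\|z\|_V^2$, and so
\[
 W\le E+\|z_t\|_H^2+\delta^2\|z\|_H^2+\frac12\big(\|z\|_V^2-\delta\sigma_2(z,z)\big)+\frac{k_3}{4}w_l^4
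 \le E+\|z_t\|_H^2+\|z\|_V^2+\frac{k_3}{4}w_l^4\le3E. \qedhere
\]
\end{proof}

\begin{remark}
The test function comes from the shift $y=e^{\delta t/2}z$ of \cite{Veselic}. The unknown $y$ solves a cable-mass equation with modified stiffness, damping form $\sigma_2-\delta(\cdot,\cdot)_H$, and cubic coefficient $k_3e^{-\delta t}$. Its energy is $\frac12e^{\delta t}W$. That energy cannot grow, since the new damping is nonnegative and the cubic spring weakens with time. These two effects are the two terms on the right of \eqref{eq:identity}.
\end{remark}

\begin{remark}
The exponent in \eqref{eq:decay} cannot be increased in general. Take $\gamma=0$, $\alpha_0=\alpha m_0$, and $\alpha_l=\alpha m_l$, where $0<\alpha^2\le(mK)^{-1}$. Then $\sigma_2=\alpha(\cdot,\cdot)_H$, and \eqref{eq:delta} holds with $\delta=\alpha$. The first term on the right of \eqref{eq:identity} vanishes. Since $w_l^2\le2W/k_l$, the function $Y=e^{\delta t}W$ satisfies
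\[
 Y'\ge-2\delta k_3k_l^{-2}\,W(0)\,e^{-\delta t}\,Y.
\]
Integrating and using $W\le3E$ gives $E(t)\ge\frac13W(0)\exp\big(-2k_3k_l^{-2}W(0)\big)e^{-\delta t}$ for every smooth solution.
\end{remark}

\subsection{Finite Energy Solutions}
\label{sec:mild}

The first order form of \eqref{eq:weak} is\footnote{The cubic term is printed with the opposite sign in \cite[(4.1)]{BSSW}. We use the sign of the model and of the variational form in \cite{BSSW}, which is the one used in the proof given there.}
\begin{equation}\label{eq:abstract}
 \dot X=\mathcal AX+\mathcal F(X),\qquad X(0)=X_0,\qquad
 \mathcal F([z,v])=\big[0,\,[0,0,-m_l^{-1}k_3w_l^3]\big].
\end{equation}
A \emph{mild solution} is a continuous $\mathcal H$-valued function satisfying
\[
 X(t)=T(t)X_0+\int_0^tT(t-s)\mathcal F(X(s))\,ds .
\]

\begin{lemma}[Theorems 6.1.4 and 6.1.5 in \cite{Pazy}]\label{lem:pazy}
Suppose $\mathcal A$ generates a $C_0$-semigroup on a Banach space, and $\mathcal F$ is continuously differentiable and Lipschitz on bounded sets. For each $X_0$, the problem $\dot X=\mathcal AX+\mathcal F(X)$, $X(0)=X_0$, has a unique mild solution on a maximal interval $[0,t^*)$, and this solution is unbounded if $t^*<\infty$. If $X_0\in D(\mathcal A)$, then $X$ is continuously differentiable on $(0,t^*)$, takes values in $D(\mathcal A)$, and satisfies the differential equation there.
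\end{lemma}

\begin{theorem}\label{thm:mild}
Let $\sigma_2$ be $H$-elliptic, and let $\delta>0$ satisfy \eqref{eq:delta}. For every $X_0\in\mathcal H$, the mild solution of \eqref{eq:abstract} exists for all $t\ge0$ and satisfies $E(t)\le3e^{-\delta t}E(0)$.
\end{theorem}

\begin{proof}
Since $w_l$ is a bounded linear functional of $X$, the energy is continuous on $\mathcal H$ and $\mathcal F$ meets the conditions of Lemma \ref{lem:pazy}. Also $\|X\|_{\mathcal H}^2\le2E$, so \eqref{eq:decay} on the maximal interval forces $t^*=\infty$. It is therefore enough to prove \eqref{eq:decay} on that interval.

If $X_0\in D(\mathcal A)$, the solution is smooth by Lemma \ref{lem:pazy} and the definition of $\mathcal A$, and Theorem \ref{thm:main} applies. For general $X_0$, choose $X_0^n\in D(\mathcal A)$ converging to $X_0$. The corresponding solutions $X^n$ are global and, by \eqref{eq:decay}, bounded uniformly in $n$ and $t$. Fix $\tau<t^*$. On $[0,\tau]$, the solution $X$ and all the $X^n$ lie in one ball, on which $\mathcal F$ has a Lipschitz constant $\Lambda$. Subtracting the integral equations and applying Gronwall's inequality gives
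\[
 \|X^n(\tau)-X(\tau)\|_{\mathcal H}\le e^{\Lambda\tau}\|X_0^n-X_0\|_{\mathcal H}\to0 .
\]
Hence \eqref{eq:decay} at time $\tau$ passes to the limit.
\end{proof}

Theorem \ref{thm:mild} contains \cite[Theorem 4.3]{BSSW}, however ``sufficiently smooth'' is interpreted there. For $k_3=0$, it gives the linear estimate $\|T(t)\|\le\sqrt3\,e^{-\delta t/2}$.

We close with the three examples of $H$-elliptic damping from \cite{BSSW}. In each of them, Theorem \ref{thm:mild} holds with $\delta=\min\{c,M^{-1}\}$ and the value of $c$ below. In the first and third, we use $\|\psi\|_H^2\le m\max|p|^2$ and the Cauchy-Schwarz inequality.
\begin{description}
\item[Example 1] $\gamma,\alpha_l>0$. From $\max|p|\le|p_l|+l^{1/2}\|p_x\|_{L^2}$ we obtain $c^{-1}=m(1/\alpha_l+l/\gamma)$.
\item[Example 2] $\alpha,\alpha_0,\alpha_l>0$. Comparing $\sigma_2$ with the $H$ inner product term by term gives $c=\min\{\alpha,\alpha_0/m_0,\alpha_l/m_l\}$.
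\item[Example 3] $\gamma,\alpha>0$. From $\max|p|\le l^{-1/2}\|p\|_{L^2}+l^{1/2}\|p_x\|_{L^2}$ we obtain $c^{-1}=m(1/(\alpha l)+l/\gamma)$.
\end{description}

\section{Conclusion}

For $H$-elliptic damping, the exponential stability of the nonlinear cable-mass system follows from the identity \eqref{eq:identity}. The continuity of the damping form places $W$ above the energy, and its ellipticity makes $e^{\delta t}W$ non-increasing. The resulting bound is explicit and holds for all finite energy data.

The argument depends on $H$-ellipticity. It does not cover the two cases, studied numerically in \cite{BSSW}, in which $\gamma$ or $\alpha$ is the only nonzero damping parameter.

\end{document}
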